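# The Depth Deficit of Sequential Learning: Tight Bounds on the In-Context Bias

Claude

*Autonomous unpublished manuscript*

## Abstract

A language model can relate two sentences by reading them together, or by taking a gradient step on one and then reading the other. For a self-attention network of depth $L$ and width $d$, trained with learning rate $\eta$, Levine et al. (2022) bounded the logarithm of the $\varepsilon$-separation rank of the second mechanism by $\tilde O(d[L-\frac12\log_3\eta^{-1}])$. They asked whether this "depth deficit" is in fact a fraction of $L$. We prove that under the assumptions of their theorem, the base-3 logarithm of the rank is at most $\frac12(d-1)L+\tilde O(d)$, and that an actual gradient step attains the coefficient $\frac12(d-1)$. When the variables of the second sentence range over a cube, we remove the factor $L$ altogether. There, at constant precision and with $d$ heads, the largest log-rank is $\tilde\Theta(\min\{1+\eta3^L,d\})$ after a gradient step and $\tilde\Theta(\min\{3^L,d\})$ in context. The gradient step therefore costs $\log_3\eta^{-1}$ layers, twice the earlier estimate.

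## 1 Introduction

Language models are pretrained on text that has been cut into examples. Sentences within an example interact through attention, while sentences from different examples interact only through small changes to the weights. Levine et al. (2022) named the resulting asymmetry the *in-context bias*, and used it to motivate placing related sentences in the same pretraining example.

Their analysis compares an *in-context* and a *sequential* representation of two sentences. The yardstick is the $\varepsilon$-separation rank, which counts the product terms needed to approximate a function of both sentences. They bound its logarithm by $\tilde O(dL)$ in context, with a lower bound of the same order. Their main theorem bounds it in the sequential case by

$$\tilde O\big(d\,[L-\tfrac12\log_3\eta^{-1}]\big). \tag{1}$$

They read this as a loss of $\frac12\log_3\eta^{-1}$ layers. They leave open whether (1) is tight, and suggest that the loss may be a fraction of $L$.

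Leading constants matter for this question. The full version of their theorem (Theorem 3 in their appendix) assumes $3^L>1/\eta$, so the bracket in (1) lies between $L/2$ and $L$. The explicit sequential upper bound in their proof grows with depth like $3^{(4d+1)L}$, and the explicit in-context lower bound grows more slowly than $3^{dL/8}$. We determine the sequential growth rate exactly: it is $3^{(d-1)L/2}$.

### 1.1 Earlier work supplies the framework and several tools

The separation rank comes from numerical analysis (Beylkin & Mohlenkamp, 2002) and was applied to convolutional networks by Cohen & Shashua (2017). Levine et al. (2020) and Wies et al. (2021) bounded the exact separation rank of self-attention on a single input. The sequential representation and the measure used below are due to Levine et al. (2022). We know of no later improvement of (1), and of no sequential lower bound.

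Square-root savings are familiar in approximation theory. Newman & Rivlin (1976) approximate $x^n$ by polynomials of degree about $\sqrt n$, and Sui et al. (2026) prove a square-root law per dimension for the approximate rank of one softmax attention matrix. Beckermann & Townsend (2017) show that real Vandermonde matrices have logarithmic numerical rank, which is a univariate counterpart of our bound on cubes.

We need control of the *relative* error. We get it from the Gaussian identity behind positive random features (Choromanski et al., 2021), discretized by the trapezoidal rule (Trefethen & Weideman, 2014). One of our lower bounds uses the dimensions of spaces of spherical harmonics, an idea used for networks by Daniely (2017) and Amsel et al. (2024). Two others reduce to the standard spectral bound on the approximate rank of Hadamard matrices.

### 1.2 The deficit has two sources

The full version of the earlier theorem assumes that the output stays bounded when every term in its expansion is replaced by its absolute value. We find that this limit on cancellation halves the effective depth, whatever the learning rate. The small gradient step has a separate effect, which we isolate by imposing the same assumptions on both representations.

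Our contributions are:

- We lower the sequential bound to $\frac12(d-1)L+\tilde O(d)$ on general domains, to $\tilde O(d)$ on cubes, and to $\tilde O(1+\eta3^L)$ at constant precision (Theorem 1).
- We prove lower bounds for all three, using the actual gradient of the language modeling loss (Theorem 2).
- We prove in-context lower bounds at constant precision (Theorem 3), and deduce that the deficit on cubes is $\log_3\eta^{-1}$ layers (Corollary 1).

## 2 Theoretical analysis: The size of the depth deficit

Section 2.1 recalls the two representations. Section 2.2 fixes the measure and the assumptions, and Section 2.3 states the results.

### 2.1 The two representations

We use the model of Levine et al. (2022). It has $L\ge1$ layers, width $d\ge2$, and $H$ heads of dimension $d/H$. Each layer has its own weights and acts by

$$x^i\longmapsto\sum_{h=1}^H W^{\mathrm O,h}\sum_j\big\langle W^{\mathrm Q,h}x^i,W^{\mathrm K,h}x^j\big\rangle\,W^{\mathrm V,h}x^j. \tag{2}$$

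A word $w\in[V]$ is embedded as the column $E_w$ of a matrix $E\in\mathbb R^{d\times V}$. The vector $\theta$ collects all parameters, including $E$. We write $K=3^L$.

Fix sentences $S_1=(w_1^j)_{j\le N}$ and $S_2=(w_2^j)_{j\le N}$. Their input vectors are $E_{w_1^j}\odot a$ and $E_{w_2^j}\odot b$. Here $\odot$ is the entrywise product, and the variables $a\in A$ and $b\in B$, with $A,B\subseteq\mathbb R^d$, mark the two sentences. Fix also an output position in $S_2$ and a coordinate $p\in[d]$.

The **in-context representation** $Z_{\rm ic}(a,b)$ is this output entry when the network reads both sentences together.

For the sequential case, let $y^j$ be the outputs on $S_1$ alone. The loss and the update are

$$\mathcal L(\theta;a)=-\sum_{j=1}^N\log\big[\operatorname{softmax}(E^\top y^j)\big]_{w_1^{j+1}},\qquad \Delta(a)=-\eta\nabla_\theta\mathcal L(\theta;a),$$

with $0<\eta\le1$. We call $w_1^2,\dots,w_1^{N+1}$ the *targets*. Let $F(\theta,b)$ be the chosen output entry on $S_2$ alone. The **sequential representation** is

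$$Z_{\rm seq}(a,b)=F(\theta+\Delta(a),b).$$

### 2.2 The measure and the assumptions

The $\varepsilon$-separation rank $R_\varepsilon(Z)$ is the least $R$ for which there are functions $g_r,g_r'$ with

$$\Big|Z(a,b)-\sum_{r=1}^R g_r(a)g'_r(b)\Big|\le\varepsilon\qquad\text{on }A\times B.$$

Let $Z^+$ denote the expansion of $Z$ with every term replaced by its absolute value. Thus $Z_{\rm seq}^+(a,b)=F(|\theta|+|\Delta(a)|,|b|)$, and $Z_{\rm ic}^+$ is $Z_{\rm ic}$ evaluated at $|\theta|,|a|,|b|$. We use three assumptions, each meant entrywise and on the whole domain:

- **(A1)** $|\theta|,\ |\nabla_\theta\mathcal L|,\ |b|\le\Lambda$, where $\Lambda\ge1$.
- **(A2)** $Z^+\le M$, where $M\ge1$.
- **(A3)** $|\nabla_\theta\mathcal L|\le\kappa|\theta|$.

These come from Appendix B of Levine et al. (2022). The theorem there assumes (A2) and confines the magnitudes of weights and gradients to $[\Lambda_{\min},\Lambda_{\max}]$. Its proof bounds $b$ in the same way. This gives (A1), and (A3) with $\kappa=\Lambda_{\max}/\Lambda_{\min}$. We do not need their restrictions on $N$ and $L$.

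Throughout, $0<\varepsilon\le1$ and

$$\ell=\ln(16\,dN\Lambda M/\varepsilon).$$

The notation $\tilde O,\tilde\Theta$ hides factors polylogarithmic in $d,L,N$ and $\ell$.

### 2.3 Tight bounds on sequential expressivity

The function $Z_{\rm seq}$ is a homogeneous polynomial of degree $K$ in $b$. Counting monomials gives $R_\varepsilon(Z_{\rm seq})\le(K+1)^{d-1}$ for every $\varepsilon$, which already has the order (1) when $3^L>1/\eta$. Our main theorem improves on this count in three ways.

**Theorem 1** (proof in Appendix A).

**(a)** *Under (A1) and (A2),*

$$R_\varepsilon(Z_{\rm seq})\le d\,\big(15L\ell\cdot3^{L/2}\big)^{d-1},\qquad\text{so}\qquad \log_3R_\varepsilon(Z_{\rm seq})\le\tfrac12(d-1)L+\tilde O(d).$$

**(b)** *Suppose that $B$ is a cube, meaning $B=[\lambda',\lambda]^d$ with $|\lambda'|\le\lambda$. Under (A2),*

$$R_\varepsilon(Z_{\rm seq})\le d\,(15L\ell)^{d-1}.$$

**(c)** *Under (A2) and (A3),*

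$$R_\varepsilon(Z_{\rm seq})\le(4Ld^2+Nd+1)^{k},\qquad k=\big\lceil\max\{17\kappa\eta3^L,\ \log_2(M/\varepsilon)\}\big\rceil.$$

In parts (a) and (b), the log-rank depends on the precision only through $\log\log(1/\varepsilon)$. They therefore keep their form at the exponentially small precision used for the in-context lower bound of Levine et al. (2022).

For $3^L>1/\eta$, part (a) gives (1) with leading constant one, and replaces the deficit $\frac12\log_3\eta^{-1}$ by the larger quantity $L/2$. For $3^L\le1/\eta$, part (c) makes the rank itself polynomial in $d,L,N$ when $\kappa$ and $M/\varepsilon$ are constant.

The next theorem shows that actual gradient steps reach these bounds.

**Theorem 2** (proof in Appendix B.2). *Suppose that $V\ge2N$, that the targets are distinct, and that every word of $S_2$ is a target. Each of the following holds for some weights and domains satisfying (A1)–(A3) with $\Lambda=\kappa=1$ and $M=2$.*

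**(a)** *For any $H$, at precision $\varepsilon_0=\frac18 3^{-dL/2}$,*

$$R_{\varepsilon_0}(Z_{\rm seq})\ge\left(\frac{\eta\,3^{L/2}}{150\,d^2\sqrt L}\right)^{d-1}.$$

*If $H=d$, the factor $\eta$ can be replaced by $\sqrt\eta$.*

**(b)** *Let $H=d$, and let $m\ge3$ be a power of three with $3m\le d$ and $3m\ln(8m)\le\eta3^L$. Then $R_{1/2}(Z_{\rm seq})\ge2^{m-1}$, with $B$ a cube.*

To exhibit a gap, we also need in-context lower bounds.

**Theorem 3** (proof in Appendix B.3).

**(a)** *Let $m$ be even, with $4\le m\le\min\{d-2,\,d-d/H\}$. There are weights bounded by $2$ and domains in $[-1,1]^d$ such that $|Z_{\rm ic}|\le1$ and*

$$R_{1/2}(Z_{\rm ic})\ge\frac12\binom{3^{L-1}}{m-2}.$$

**(b)** *Let $H=d$ and suppose the sentences share no word. Let $m\ge3$ be a power of three with $3m+1\le d$ and $m\le3^{L-1}$. There are weights and domains satisfying (A1)–(A3) with $\Lambda=\kappa=M=1$, with $B$ a cube, such that $R_{1/2}(Z_{\rm ic})\ge2^{m-1}$.*

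**Corollary 1** (proof in Appendix C). *Let $V\ge2N$. Take maxima over all sentences, weights and domains satisfying (A1)–(A3) with $\Lambda=\kappa=1$ and $M=2$.*

**(a)** *For fixed $d,H,N$ and $\eta$,*

$$\lim_{L\to\infty}\frac{\log_3\max R_{\varepsilon_0}(Z_{\rm seq})}{L}=\frac{d-1}{2}.$$

**(b)** *If $H=d$ and $B$ is restricted to cubes, then for all $d,L$ and $\eta$,*

$$\log\big(2+\max R_{1/2}(Z_{\rm seq})\big)=\tilde\Theta\big(\min\{1+3^{L-\log_3\eta^{-1}},\,d\}\big),$$

$$\log\big(2+\max R_{1/2}(Z_{\rm ic})\big)=\tilde\Theta\big(\min\{3^{L},\,d\}\big).$$

**Proof sketch.** In logarithmic coordinates, a power $x^n$ becomes the kernel $e^{-ns}$. After rescaling, multiplying this kernel by a Gaussian in the difference of its arguments gives a function of rank one. Translates of the Gaussian sum to almost exactly one, so about $\sqrt K$ rank-one terms approximate all powers up to $K$ with small relative error. Assumption (A2) turns relative errors in the monomials into an absolute error in the output. This gives Theorem 1(a), and on a cube far fewer translates suffice. Part (c) truncates the expansion in $\Delta$.

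For Theorem 2 we give all words the same embedding. The gradient step then leaves the attention weights unchanged, and adds a multiple of the output on $S_1$ to the embeddings used by $S_2$. We design this output so that the values of $Z_{\rm seq}$ form a diagonally dominant matrix, or nearly a Hadamard matrix. ∎

**What causes the deficit.** Levine et al. (2022) impose (A2) on the sequential representation only. In that comparison, Theorem 3(a) allows the in-context log-rank to grow by at least $(1-1/H)d-4$ per layer, against $(d-1)/2$ sequentially. With many heads, about half the depth is lost, which confirms their suggestion.

This factor of two is due to (A2) rather than to the gradient step. Under (A1), (A2) and $|a|\le\Lambda$, the in-context log-rank is also at most $\frac12dL+\tilde O(d)$ (Appendix C).

Corollary 1(b) treats the two sides alike. Up to the hidden logarithms, a gradient step shifts the depth by $\log_3\eta^{-1}$, which is about 8 to 13 layers for $\eta\in[10^{-6},10^{-4}]$. When $\log_3d\le L\le\log_3\eta^{-1}$, the in-context rank can be exponential in $d$, while the sequential rank is polynomial in $d,L,N$. Once $L\ge\log_3(d/\eta)$, both maximal log-ranks are $\tilde\Theta(d)$.

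## 3 Discussion

The results answer the tightness question in two forms. On general domains, the sequential log-rank grows at exactly half the rate allowed by counting monomials. On cubes, its joint dependence on depth, width and learning rate is determined up to logarithmic factors.

The proof of Theorem 1 uses only two facts about the update: $|\Delta|\le\Lambda$ in part (a), and $|\Delta|\le\kappa\eta|\theta|$ in part (c). It therefore covers any number of steps of any optimizer whose total displacement satisfies these bounds and (A2).

Some questions remain. On general domains with $H=d$, our upper and lower bounds differ by $\frac12(d-1)\log_3\eta^{-1}+\tilde O(d)$, and the lower bound uses exponentially small precision. The hidden logarithms are not negligible at practical sizes. Finally, like the earlier theorem, our results concern the worst case over weights in attention without softmax.

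## Appendix A. Upper bounds: proof of Theorem 1

### Step 1: The polynomial structure

By (2), $F$ is a polynomial in $(\theta,b)$ with nonnegative coefficients. It is homogeneous of degree $K$ in $b$. It is also homogeneous in $\theta$, with degrees $D_0=1$ and $D_{l+1}=3D_l+4$, so its degree in $\theta$ is $D=3K-2$. Write

$$Z_{\rm seq}(a,b)=\sum_{|\mu|=K}c_\mu(a)\,b^\mu,$$

where $\mu$ runs over multi-indices. For every $b\in\mathbb R^d$, the triangle inequality gives

$$\sum_\mu|c_\mu(a)b^\mu|\le F(|\theta|+|\Delta(a)|,|b|). \tag{3}$$

Parts (a) and (b) use (A2) only to bound the left side of (3) by $M$. They therefore also hold if $Z^+$ is formed from the grouped expansion in Levine et al. (2022), whose terms are functions of $a$ times monomials in $b$.

Under (A1), we have $|\theta|+|\Delta|\le2\Lambda$. Consider a layer with weights bounded by $2\Lambda$ and input entries bounded by $X$. Its output entries are at most

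$$d\cdot2\Lambda\cdot Nd\,(2\Lambda dX)^3=CX^3,\qquad C=16N\Lambda^4d^5.$$

So each layer at most cubes $\sqrt C X$. The initial entries are at most $2\Lambda^2$, and (3) at $b=\Lambda\mathbf 1$ yields

$$\Lambda^K\sum_\mu|c_\mu(a)|\le(2\Lambda^2\sqrt C)^K\le(8N\Lambda^4d^3)^K\le e^{4K\ell}. \tag{4}$$

### Step 2: Approximating all monomials at once

**Proposition 1.** *Let $Z(a,b)=\sum_{|\mu|=K}c_\mu(a)b^\mu$, with arbitrary functions $c_\mu$. Let $T>0$ and $\tau\ge\ln(16dM/\varepsilon)$. Suppose that on $A\times B$,*

$$\sum_\mu|c_\mu(a)b^\mu|\le M,\qquad \|b\|_\infty^K\sum_\mu|c_\mu(a)|\le\frac\varepsilon2e^T.$$

*Then*

$$R_\varepsilon(Z)\le d\,\big[2(L+1)(\sqrt{T\tau}+\tau+3)+1\big]^{d-1}.$$

*Proof.* Take the space $\mathcal F$ and the functions $f_0,\dots,f_K$ from Lemma 2 below. For $b\ne0$, let $\beta$ be the first index with $|b_\beta|=\|b\|_\infty$. Set

$$\tilde Z(a,b)=\sum_\mu c_\mu(a)\,b_\beta^K\prod_{\alpha\ne\beta}f_{\mu_\alpha}(b_\alpha/b_\beta),\qquad \tilde Z(a,0)=0.$$

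All the functions $\tilde Z(a,\cdot)$ lie in one space of dimension at most $d(\dim\mathcal F)^{d-1}$. This bounds the separation rank of $\tilde Z$.

To bound the error, fix $b\neq0$ and $\mu$. If every factor satisfies alternative (i) of Lemma 2, then $b^\mu$ is approximated with relative error at most

$$(1+4e^{-\tau})^{d-1}-1\le e^{\varepsilon/(4M)}-1\le\frac{\varepsilon}{2M}.$$

Otherwise some factor satisfies alternative (ii). Then $b^\mu$ is replaced by zero, and $|b^\mu|\le e^{-T}\|b\|_\infty^K$. By the two hypotheses, each kind of monomial contributes at most $\varepsilon/2$ in total to $|Z-\tilde Z|$. ∎

### Step 3: Parts (a) and (b)

Apply Proposition 1 with $\tau=\ell>2.7$. Its first hypothesis follows from (3) and (A2).

For part (a), inequality (4) and $2/\varepsilon\le e^\ell$ allow $T=5K\ell$. Since $K\ge3$, we have $\sqrt{T\tau}+\tau+3\le3.5\,\ell\sqrt K$. The bracket in Proposition 1 is then at most $15L\ell\sqrt K$.

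For part (b), the point $\lambda\mathbf 1$ belongs to $B$. Hence $\|b\|_\infty^K\sum_\mu|c_\mu(a)|\le M$ throughout $B$, and we may take $T=\ell$. The bracket is then at most $15L\ell$.

### Step 4: Part (c)

Put $\delta=\kappa\eta$, so that $|\Delta|\le\delta|\theta|$. Let $Z_j$ be the part of $F(\theta+\Delta,b)$ of degree $j$ in $\Delta$. Each monomial of $F$ has $D$ parameter factors, and $Z_j$ replaces $j$ of them by their updates. Thus, for $j\geq1$,

$$|Z_j|\le\binom Dj\delta^jF(|\theta|,|b|)\le M\left(\frac{3eK\delta}{j}\right)^j.$$

For $j>k\ge17K\delta$, this is at most $M2^{-j}$. Therefore $\sum_{j\le k}Z_j$ approximates $Z_{\rm seq}$ to within $M2^{-k}\le\varepsilon$.

At most $P=4Ld^2+Nd$ parameters occur in $F$. The truncated sum is a combination of at most $(P+1)^k$ monomials in $\Delta(a)$, with coefficients that depend only on $b$. ∎

### A.1 Lemmas on relative approximation

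**Lemma 1.** *Let $T>0$ and $\tau\ge2$. There is a function $G$ on $[0,\sqrt{3T}]^2$, of separation rank at most $\sqrt{T\tau}+\tau+3$, such that*

$$|G(u,v)-e^{-uv}|\le4e^{-\tau}e^{-uv}.$$

*Proof.* Let $\varphi$ be the standard normal density. Put $h=\pi\sqrt{2/\tau}$ and

$$\mathcal N=\{z\in h\mathbb Z:\ |z|\le\sqrt{3T}+\sqrt{2\tau}+h\},\qquad G(u,v)=e^{-uv}\sum_{z\in\mathcal N}h\,\varphi(u-v-z).$$

Every summand has rank one, because

$$e^{-uv}e^{-(u-v-z)^2/2}=e^{-z^2/2}\,e^{-u^2/2+uz}\,e^{-v^2/2-vz}.$$

The number of summands is at most $\sqrt{6T\tau}/\pi+2\tau/\pi+3$, which is within the claimed bound.

Write $w=u-v$. Poisson summation gives

$$\sum_{z\in h\mathbb Z}h\,\varphi(w-z)=1+2\sum_{j\ge1}e^{-\tau j^2}\cos(2\pi jw/h),$$

which is within $2e^{-\tau}/(1-e^{-\tau})\le3e^{-\tau}$ of $1$. Every omitted node satisfies $|z-w|>\sqrt{2\tau}+h$. Bound its term by the integral of $\varphi(w-\cdot)$ over the adjacent interval of length $h$ on the side of $w$. These intervals do not overlap, so the omitted terms sum to at most $\int_{|x|\ge\sqrt{2\tau}}\varphi\le e^{-\tau}$. ∎

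**Lemma 2.** *Let $T>0$ and $\tau\ge2$. There is a space $\mathcal F$ of functions on $[-1,1]$ with*

$$\dim\mathcal F\le2(L+1)(\sqrt{T\tau}+\tau+3)+1,$$

*and there are $f_0,\dots,f_K\in\mathcal F$, such that for every $n$ and $x$ one of the following holds:*

*(i) $|f_n(x)-x^n|\le4e^{-\tau}|x|^n$;*

*(ii) $f_n(x)=0$ and $|x|^n\le e^{-T}$.*

*Proof.* Let $s=\ln(1/|x|)\in[0,\infty]$. For $0\le j\le L$, put $s_j=3^jT/K$ and $n_j=3T/s_j$. Partition $[0,T]$ into $I_0=[0,s_0]$ and $I_j=(s_{j-1},s_j]$ for $1\le j\le L$.

For $s\in I_j$ and $n\le n_j$, define

$$f_n(x)=\operatorname{sgn}(x)^n\,G\big(\sqrt{3T}\,n/n_j,\ \sqrt{3T}\,s/s_j\big).$$

The two arguments of $G$ have product $ns$, so Lemma 1 gives (i).

For $s\in I_j$ and $n>n_j$, set $f_n(x)=0$. Here $j\ge1$, because $n_0=3K$. So $ns>n_js_{j-1}=T$, and (ii) holds.

For $s>T$, set $f_0(x)=1$ and $f_n(x)=0$ for $n\ge1$. These satisfy (i) and (ii), respectively.

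There are $2(L+1)$ regions determined by $j$ and the sign of $x$. On each of them, the $f_n$ span a space of dimension at most the separation rank of $G$. The region $s>T$ adds one dimension. ∎

## Appendix B. Lower bounds

### B.1 Preliminaries

**Programming the layers.** Suppose that $N$ positions hold the same vector $x$, and that any other positions hold zero. The zero positions stay zero and contribute nothing. After placing a factor $1/N$ in $W^{\rm O}$, one head can write a product of three linear forms in $x$ to any coordinate. With $H=d$, a layer can do this for all $d$ coordinates. In particular, it can compute $x\mapsto x^{\odot3}$.

For any $H$, a layer can compute $x\mapsto\bar x^2x$, where $\bar x$ is the mean of the entries of $x$. To do so, give every query and key matrix the single nonzero row $\mathbf 1^\top/d$, and let each head copy its own block of coordinates.

**A spectral bound.** Suppose that a kernel on a product of probability spaces has squared $L^2$ norm $s$, and that each of its nonzero singular values has multiplicity at least $D$. Then every squared singular value is at most $s/D$. By the Eckart–Young theorem, its squared $L^2$ distance from any kernel of rank $R$ is at least

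$$s\,(1-R/D). \tag{5}$$

The Hadamard matrix $((-1)^{\langle\sigma,\omega\rangle})_{\sigma,\omega\in\{0,1\}^m}$ has $s=1$ and $D=2^m$ under the uniform measure. Hence every matrix within $0.7$ of it entrywise has rank at least $2^{m-1}$.

### B.2 Proof of Theorem 2

**The gradient.** Set every word embedding equal to $\mathbf 1$. All attention weights will lie in $[0,1]$. Let $y(x)$ be the common output vector when all $N$ inputs equal $x$.

On $S_1$ all logits are equal, so the softmax is uniform and

$$\frac{\partial\mathcal L}{\partial y^j}=\frac1V\sum_wE_w-E_{w_1^{j+1}}=0.$$

Every derivative that passes through the network therefore vanishes. Only the use of $E$ in the logits contributes, and

$$\frac{\partial\mathcal L}{\partial E_w}=\Big(\frac NV-\mathbf 1[w\text{ is a target}]\Big)\,y(a).$$

With $\eta'=(1-N/V)\eta\in[\eta/2,\eta]$, we obtain the exact formula

$$Z_{\rm seq}(a,b)=y_p\big((\mathbf 1+\eta'y(a))\odot b\big). \tag{6}$$

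In both constructions we will have $y(a)\in[0,1]^d$ on $A$, and $B\subseteq[-1,1]^d$. Then (A1) and (A3) hold with $\Lambda=\kappa=1$. The parameters in $F$ and their updates are nonnegative, so $Z_{\rm seq}^+(a,b)=Z_{\rm seq}(a,|b|)$.

**Part (a).** Choose $n=3^r$ with $0\le r\le L$ and $n\le2/\eta$. Put $k=K/n$ and $\rho=n\eta/2\le1$. Let the first $r$ layers compute $x\mapsto x^{\odot3}$, and let the rest compute $x\mapsto\bar x^2x$. This is possible for any $H$ when $r=0$, and for any $r$ when $H=d$. Then

$$y(x)=\bar z^{\,k-1}z,\qquad z=x^{\odot n}.$$

Every $g\in(0,1]^d$ equals $y(a)$ for a positive vector $a$, namely the one with $a^{\odot n}=\bar g^{(1-k)/k}g$. Also, $(1+\eta')^n\ge1+\rho$. Hence for each $u\in(1,1+\rho]^d$ there is a positive $a^u$ with

$$y(a^u)\in(0,1]^d,\qquad(\mathbf 1+\eta'y(a^u))^{\odot n}=u.$$

We next choose well separated points $u$ on a sphere. Put

$$c=1+\frac\rho2,\qquad Q=\max\Big\{1,\Big\lfloor\frac{\rho\sqrt k}{30d^2\sqrt L}\Big\rfloor\Big\}.$$

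Let $U$ consist of the $Q^{d-1}$ positive vectors given by

$$u_\alpha^2=c^2+\xi_\alpha\quad(\alpha<d),\qquad u_d^2=c^2-\sum_{\alpha<d}\xi_\alpha,\qquad \xi_\alpha\in\frac{\rho}{2dQ}\{0,\dots,Q-1\}.$$

Each $u_\alpha^2$ is within $\rho/2$ of $c^2$, so $U\subset(1,1+\rho]^d$. Each point has $\|u\|^2=c^2d$. All entries are at most $2$, so distinct points are at distance at least $\rho/(8dQ)$.

Take $A=\{a^u:u\in U\}$ and $B=\{b^v:v\in U\}$, where $b^v=(v/c^2)^{\odot1/n}$. Since $c^2\ge1+\rho$, we have $b^v\in(0,1]^d$. By (6),

$$Z_{\rm seq}(a^u,b^v)=\frac{u_pv_p}{c^2}\left(\frac{\langle u,v\rangle}{c^2d}\right)^{k-1}=\frac{u_pv_p}{c^2}\left(1-\frac{\|u-v\|^2}{2c^2d}\right)^{k-1}.$$

All these entries lie in $(0,2]$, so (A2) holds with $M=2$. The diagonal entries are at least $1/2$. Off-diagonal entries exist only if $Q\ge2$. In that case $k\ge3$ and $k\rho^2\ge900d^4LQ^2$, so they are at most

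$$2\exp\left(-\frac{(k-1)\rho^2}{288\,d^3Q^2}\right)\le2e^{-2dL}\le\varepsilon_0.$$

Now consider any entrywise $\varepsilon_0$-approximation of this matrix. Its diagonal entries exceed $1/4$. Since $|U|\le3^{dL/2}$, the absolute off-diagonal entries in each row sum to at most $2\varepsilon_0|U|\le1/4$. The approximation is strictly diagonally dominant, hence invertible. Therefore

$$R_{\varepsilon_0}(Z_{\rm seq})\ge Q^{d-1}\ge\left(\frac{\rho\sqrt k}{60d^2\sqrt L}\right)^{d-1}.$$

Taking $r=0$ gives $\rho\sqrt k=\eta\sqrt K/2$, which proves the first claim.

For the second claim, let $H=d$. If $K<2/\eta$, the claimed bound is below $1$, and $r=0$ suffices. Otherwise let $n$ be the largest power of three not exceeding $2/\eta$. Then $\rho^2k=n\eta^2K/4\ge\eta K/6$, and the claim follows from $60\sqrt6<150$.

**Part (b).** Write $m=3^s$ and $n=K/m$. Label $2m$ coordinates, none of them $p$, by pairs $(\alpha,t)\in[m]\times\{0,1\}$. Every layer cubes these coordinates.

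In the last $s$ layers, use the other coordinates to multiply $m$ factors along a ternary tree. The factors are the sums of coordinates $(\alpha,0)$ and $(\alpha,1)$ after layer $L-s$. The result is

$$y_{(\alpha,t)}(x)=x_{(\alpha,t)}^K,\qquad y_p(x)=\prod_{\alpha=1}^m\big(x_{(\alpha,0)}^n+x_{(\alpha,1)}^n\big),$$

and all other outputs are zero.

For $\sigma\in\{0,1\}^m$, let $a^\sigma$ be the indicator vector of the coordinates $(\alpha,\sigma_\alpha)$. Then $y(a^\sigma)=a^\sigma+e_p\in[0,1]^d$, where $e_p$ is the $p$th unit vector. Take $A=\{a^\sigma\}$ and $B=[-\lambda,\lambda]^d$, with $\lambda=1/(1+\eta')$. Since $\ln(1+\eta')\ge\eta/3$,

$$\xi:=\lambda^n\le e^{-n\eta/3}\le\frac1{8m}.$$

By (6), $Z_{\rm seq}^+\le(1+\xi)^m\le e^{1/8}<1.2$ on $A\times B$, so (A2) holds.

For $\omega\in\{0,1\}^m$, choose $b^\omega\in B$ with entry $\lambda$ at $(\alpha,0)$ and entry $(-1)^{\omega_\alpha}\lambda$ at $(\alpha,1)$. Because $n$ is odd, the $\alpha$th factor of $Z_{\rm seq}(a^\sigma,b^\omega)$ equals

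$$(-1)^{\sigma_\alpha\omega_\alpha}\big(1+(-1)^{\omega_\alpha}\xi\big).$$

The resulting matrix is within $(1+\xi)^m-1<0.2$ of the Hadamard matrix. Any $\frac12$-approximation is therefore within $0.7$ of it, and has rank at least $2^{m-1}$. ∎

**Remark.** Part (a) persists if every weight and gradient entry must be nonzero, as in Levine et al. (2022), with $\Lambda_{\min}$ depending on the network. For each of the finitely many $a\in A$, every gradient entry is analytic in $\theta$, and none vanishes identically:

- The embedding derivatives are nonzero at the weights above.
- The attention derivatives are positive when all attention weights are positive, one non-target word has embedding $2\cdot\mathbf 1$, and all other words have embedding $\mathbf 1$.

A generic small perturbation thus makes all weights and gradient entries nonzero. It preserves the strict diagonal dominance, and it preserves (A1) and (A2) with $\Lambda=2$ and $M=3$.

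### B.3 Proof of Theorem 3

**Part (a).** Set all embeddings to $\mathbf 1$. Let

$$a=(u,1,0,0,\dots,0),\qquad b=(v,0,1,0,\dots,0),$$

where $u,v$ range over the unit sphere $\mathbb S^{m-1}$. Write $x'$ for the first $m$ coordinates of $x$. Let $J$ be an antisymmetric $m\times m$ signed permutation matrix, and fix a coordinate $q\ne p$.

In the first layer, distribute the $m$ products in $\langle(x^i)',J(x^j)'\rangle$ among the scores of the first $H-1$ heads. This is possible because $m\le d-d/H$. Each of these heads takes $x^j_{m+1}$ as its value, and writes to coordinate $p$ with weight $1/N$. The last head uses coordinate $m+2$ as query, key and value, and writes to coordinate $q$ with weight $1/N$.

Since $\langle u,Ju\rangle=0$, the positions of $S_1$ now hold zero. The positions of $S_2$ hold $(x_p,x_q)=(\langle v,Ju\rangle,1)$. Let each later layer use two heads to compute

$$(x_p,x_q)\longmapsto\big((2x_p-\sqrt3x_q)(2x_p+\sqrt3x_q)\,x_p,\ x_q^3\big).$$

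This keeps $x_q=1$ and applies the Chebyshev polynomial $T_3(t)=4t^3-3t$ to $x_p$. Hence $Z_{\rm ic}=T_n(\langle v,Ju\rangle)$ with $n=3^{L-1}$, and $|Z_{\rm ic}|\le1$. Since $J$ is orthogonal, Lemma 3 below gives the claim.

**Part (b).** Use $2m$ coordinates labeled $(\alpha,t)$ and the set $A=\{a^\sigma\}$, as in B.2. Take $B=[-1,1]^d$, and label $m+1$ further coordinates $\gamma_0,\dots,\gamma_m$. Embed the words of $S_1$ as the indicator of the coordinates $(\alpha,t)$. Embed all other words as the indicator of $\gamma_0,\dots,\gamma_m$.

The first layer has one head for each $(\alpha,t)$. Its key and value are coordinate $(\alpha,t)$. Its query is coordinate $\gamma_0$ if $t=0$, and coordinate $\gamma_\alpha$ if $t=1$. It writes to coordinate $\gamma_\alpha$ with weight $1/N$. The positions of $S_1$ become zero, and the positions of $S_2$ hold

$$z_\alpha=b_{\gamma_0}a_{(\alpha,0)}^2+b_{\gamma_\alpha}a_{(\alpha,1)}^2,\qquad\alpha\in[m].$$

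The next $\log_3m$ layers multiply the $z_\alpha$, and any remaining layers cube the product. Thus $Z_{\rm ic}$ is an odd power of $\prod_\alpha z_\alpha$, and $Z_{\rm ic}^+\le1$. At $b_{\gamma_0}=1$ and $b_{\gamma_\alpha}=(-1)^{\omega_\alpha}$, it equals $(-1)^{\langle\sigma,\omega\rangle}$. The Hadamard bound in B.1 gives the claimed rank.

It remains to check the gradient assumptions. On $S_1$ alone, the first layer outputs zero. The final output is homogeneous of degree $3^{L-1}\ge3$ in that layer's output. So the logits have vanishing first derivatives, and $\nabla_\theta\mathcal L=0$. ∎

### B.4 A technical lemma

**Lemma 3.** *For even $m\ge4$ and $n\ge1$, the function $T_n(\langle u,v\rangle)$ on $\mathbb S^{m-1}\times\mathbb S^{m-1}$ satisfies $R_{1/2}\ge\frac12\binom n{m-2}$.*

*Proof.* We may assume $n\ge m-2$. Use the uniform probability measure on the sphere. By the Funk–Hecke formula (Atkinson & Han, 2012), the integral operator with this kernel acts on spherical harmonics of degree $j$ by a scalar proportional to

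$$\int_0^\pi\cos(nt)\,P_j(\cos t)\sin^{m-2}t\,dt,$$

where $P_j$ is the Gegenbauer polynomial of degree $j$. Since $m$ is even, $P_j(\cos t)\sin^{m-2}t$ is a cosine polynomial of degree $j+m-2$. The scalar therefore vanishes unless $j\ge n-m+2$. For such $j$, the space of harmonics has dimension

$$\binom{j+m-1}{m-1}-\binom{j+m-3}{m-1}\ge\binom{j+m-2}{m-2}\ge\binom n{m-2}=:D.$$

The same orthogonality gives $\int_0^\pi\cos(2nt)\sin^{m-2}t\,dt=0$, so the kernel has squared norm $1/2$. By (5), a measurable $\frac12$-approximation of rank $R$ satisfies $\frac14\ge\frac12(1-R/D)$. That is, $R\ge D/2$.

For an arbitrary approximation, partition the sphere into finitely many Borel cells of small diameter, and evaluate each factor at one point per cell. This makes the approximation measurable without increasing its rank. The kernel is uniformly continuous, so the added error tends to zero with the diameter, and the same bound follows. ∎

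## Appendix C. Proof of Corollary 1

Part (a) follows from Theorems 1(a) and 2(a), because $\ell=O(L)$ at precision $\varepsilon_0$ when $d$ and $N$ are fixed.

For the sequential half of part (b), Theorems 1(b) and 1(c) give the upper bound. For the lower bound, take the largest $m$ allowed in Theorem 2(b). By maximality, either $9m>d$ or $9m\ln(24m)>\eta K$. Hence $m=\Omega(\min\{d,\eta K/\log d\})$. If no $m$ is allowed, then $\min\{1+\eta K,d\}=O(1)$ and the lower bound is trivial. The in-context lower bound follows in the same way from Theorem 3(b).

It remains to bound $R_\varepsilon(Z_{\rm ic})$ from above. The function $Z_{\rm ic}$ has degree at most $K$ in $b$, so its rank is at most $(d+1)^K$.

Now let $B=[\lambda',\lambda]^d$. We may assume $\lambda>0$, since otherwise $B$ is a single point. Add a coordinate $b_0$ fixed at $\lambda$, and multiply each monomial $b^\mu$ by $(b_0/\lambda)^{K-|\mu|}$. This makes the function homogeneous in $d+1$ variables without changing its values. By (A2), applied at $b$ and at $\lambda\mathbf 1$, Proposition 1 holds with $T=\tau=\ell+1$. It gives $\log R_\varepsilon(Z_{\rm ic})=\tilde O(d)$. ∎

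On a general domain with (A1), (A2) and $|a|\le\Lambda$, use the same homogenization with $b_0=\Lambda$. The estimate (4), with $2N$ in place of $N$, allows $T=O(K\ell)$. Proposition 1 then gives the bound $\log_3R_\varepsilon(Z_{\rm ic})\le\frac12dL+\tilde O(d)$ quoted in Section 2.3.
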